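# Exact Ties Are Least Favorable for Two-Sided Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood statistic for the best of several policy values behaves like the squared distance from a Gaussian vector to the boundary of a convex cone. The cone bootstrap calibrates it as if all statistically close policies were exactly tied. For a two-sided interval this need not be conservative, because breaking a tie makes one endpoint safer and the other less safe. We prove that the first effect always at least offsets the second, for every covariance, dimension and confidence level. The proof uses a rotation whose angle depends on the radius. It follows that the cone-bootstrap interval is uniformly valid and pointwise exact, for finite and infinite policy classes, with no condition on the gaps between policies. For Gaussian scores with unknown covariance, the comparison holds in finite samples. We also prove a converse: among Lipschitz, positively homogeneous, translation-equivariant targets, the vertex is least favorable for every covariance if and only if the target is convex or concave.

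## 1 Introduction

Empirical likelihood (EL) accepts a value of a parameter when a small reweighting of the sample produces that value [16]. For smooth parameters, the allowed reweighting is a $\chi^2_1$ quantile. For nonsmooth ones, Namkoong [15] shows that the profile statistic converges to $d_\Sigma^2(Z,C)$. Here $Z\sim N(0,\Sigma)$, $d_\Sigma$ is Mahalanobis distance, and $C$ is the zero set of the directional derivative. His bootstrap estimates $C$ and has the nominal limiting coverage at each fixed distribution.

**Motivating application.** Let $\theta_1,\dots,\theta_J$ be the values of $J$ policies, and let the target be $\tau=\max_j\theta_j$. If $J_0$ indexes the optimal policies, then
$$C=\Big\{v:\max_{j\in J_0}v_j=0\Big\}.$$
The bootstrap replaces $J_0$ by the policies whose estimates lie within $\kappa_n\asymp\sqrt{\log n/n}$ of the leader.

**Why are near ties relevant?** Policies separated by gaps of order $n^{-1/2}$ are declared tied with probability tending to one. The statistic still responds to these gaps: its limit is $d^2_\Sigma(Z+h,C)$ for a vector $h\in C$ that cannot be estimated consistently. Write $\preceq$ for stochastic order. The procedure is safe at near ties, at all levels, exactly when
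$$d_\Sigma(Z+h,C)\preceq d_\Sigma(Z,C)\qquad\text{for all }h\in C.\tag{1}$$
We ask whether (1) holds for the maximum, and for which other targets.

**Limitations of existing arguments.** For a one-sided bound, $C$ is replaced by the solid convex cone it bounds, and (1) holds for each realization of $Z$. The two-sided null set is the nonconvex boundary, and the pathwise comparison fails. Lowering an inferior policy lowers both endpoints, so the lower endpoint errs less often and the upper endpoint errs more often. With critical value $t^2$, bounding the two errors separately gives only $\alpha+1-\Phi(t)$. Such a loss can really occur: the symmetric plug-in interval built from the same estimated ties can have coverage arbitrarily close to $1-2\alpha$ (Section 6).

### 1.1 Contributions

Our main tool is a comparison inequality for rotation-invariant distributions (Theorem 1). It implies (1) whenever $C$ bounds a convex cone.

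We use it to show that the two-sided cone-bootstrap interval for the best value is uniformly valid, with no splitting of $\alpha$ and no enlargement (Theorem 2). The result covers infinite policy classes, a direction left open in [15]. The same geometric argument identifies the least favorable mean in finite samples when the scores are Gaussian and their covariance is estimated (Theorem 3).

We then show that convexity cannot be dropped (Theorem 4). For medians, max–min values and differences of maxima, every consistent cone bootstrap undercovers along some local sequence, at every confidence level.

## 2 Related work

Three lines of work are closest to ours.

**Empirical likelihood at ties.** Duchi, Glynn and Namkoong [10] characterize the coverage of a fixed cutoff when a stochastic program has several solutions. Namkoong [15] estimates the cutoff, and the revised version of that paper treats general directionally differentiable targets. Berman, Zhang and Zhao [3] use a pretest to choose between smooth and tied calibrations. These guarantees are pointwise.

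**Uniform inference for maxima.** Fang and Santos [11] prove local size control for one-sided tests when the derivative is subadditive. Moment selection gives uniformly valid one-sided bounds [1, 7], which Ponomarev and Semenova [17] apply to optimal welfare. Our localization to nearly optimal policies follows this literature. Two-sided intervals can be formed by combining one-sided bounds, and Shi and Barber [20] give an adaptive interval that covers the maximum of independent Gaussian means. Our question is whether a single quantile of the two-sided statistic, computed at a tie, is already sufficient under arbitrary dependence.

**The largest normal mean.** Saxena and Tong [19] find the least favorable configuration for intervals around the largest of independent sample means. Chen and Tsai [4] treat a common known correlation, and Chen, Tsai and Wang [5] construct intervals under general covariance. We know of no earlier result identifying the least favorable configuration for arbitrary covariance, either for the maximum $t$-statistic or for the likelihood ratio.

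Section 3 sets up the framework and states the comparison inequality. Section 4 applies it to the best policy value. Section 5 gives the converse, and Section 6 gives examples of failure. Proofs of the numbered results are in the appendices.

## 3 Score-profile framework and geometric comparison

Let $\Pi_n$ be a finite or countable policy class. The scores $X_{n1},\dots,X_{nn}$ and the true values $\theta_n$ are bounded functions on $\Pi_n$, and the target is $\tau_n=\sup_\pi\theta_n(\pi)$. All of these may change with $n$. Following [15], define
$$R_n(\tau)=\inf\Big\{\sum_{i=1}^n(nq_i-1)^2:\ q\ge0,\ \sum_iq_i=1,\ \sup_\pi\sum_iq_iX_{ni}(\pi)=\tau\Big\},$$
and let $I_n(t)=\{\tau:R_n(\tau)\le t^2\}$.

For $A\subseteq\Pi_n$, let $\Delta(A)$ be the finitely supported probability vectors on $A$, and write $x(w)=\sum_\pi w_\pi x(\pi)$. Unless restricted, $w$ ranges over $\Delta(\Pi_n)$. Put
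$$\hat\sigma_n^2(w)=\frac1n\sum_i\{X_{ni}(w)-\bar X_n(w)\}^2,\qquad Z_n=\sqrt n(\bar X_n-\theta_n),\qquad Z_n^\xi=\frac1{\sqrt n}\sum_i\xi_i(X_{ni}-\bar X_n),$$
where the multipliers $\xi_i$ are i.i.d. and independent of the data, with mean zero and variance one.

### 3.1 Score regularity

Let $\mathrm{BL}_1$ be the measurable functions on $\ell^\infty(\Pi_n)$ that are bounded by one and 1-Lipschitz. Outer probability is understood where needed.

**Assumption A (Score regularity).** There are centered Gaussian processes $G_n$ on $\Pi_n$, with $\sigma_n^2(w)=\operatorname{Var}G_n(w)$ and $\sup_n\mathbb E\|G_n\|_\infty<\infty$, such that:

1. $\sup_{g\in \mathrm{BL}_1}|\mathbb Eg(Z_n)-\mathbb Eg(G_n)|\to0$ and $\sup_{g\in \mathrm{BL}_1}|\mathbb E_\xi g(Z_n^\xi)-\mathbb Eg(G_n)|\to_p0$;
2. $\inf_{n,w}\sigma_n(w)>0$ and $\sup_w|\hat\sigma_n(w)-\sigma_n(w)|\to_p0$;
3. $\max_i\|X_{ni}-\bar X_n\|_\infty/\sqrt n\to_p0$.

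No restriction is placed on $\theta_n$. For fixed finite $\Pi_n$, these are essentially the conditions of [15], imposed along a sequence of distributions. For bounded i.i.d. scores indexed by a VC class of policies, the approximations follow from uniform Donsker and multiplier theorems [2, Appendix B]. The variance lower bound says that no mixture of policies is evaluated without noise.

The next proposition is the mixture formula of [10, 15], stated for both endpoints. Define
$$L_n(t)=\sup_w\Big\{\bar X_n(w)-\frac{t\hat\sigma_n(w)}{\sqrt n}\Big\},\qquad U_n(t)=\sup_w\Big\{\bar X_n(w)+\frac{t\hat\sigma_n(w)}{\sqrt n}\Big\}.\tag{2}$$

**Proposition 1 (Endpoints).** Suppose $\inf_w\hat\sigma_n(w)>0$ and
$$\eta:=\frac{t\max_i\|X_{ni}-\bar X_n\|_\infty}{\sqrt n\,\inf_w\hat\sigma_n(w)}\le1.$$
Then $I_n(t)=[L_n(t),U_n(t)]$, and each of its points is attained by weights of cost at most $t^2$ with $\max_i|nq_i-1|\le\eta$. In particular,
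$$\tau_n\in I_n(t)\iff|S_n|\le t,\qquad S_n:=\sup_w\frac{\sqrt n\{\bar X_n(w)-\tau_n\}}{\hat\sigma_n(w)}.$$

*Proof.* See Appendix B.1.

### 3.2 Geometric comparison

For nonempty $\mathcal U\subseteq\mathbb R^d$, let $s_{\mathcal U}(x)=\sup_{u\in\mathcal U}u^\top x$.

**Theorem 1 (Two-sided comparison).** Let $G$ have a rotation-invariant law on $\mathbb R^d$. Let $u_0$ be a unit vector and $\mathcal U$ a nonempty set of unit vectors. If $g$ is 1-Lipschitz and
$$u_0^\top x\le g(x)\le s_{\mathcal U}(x)\quad\text{for all }x,$$
then $|g(G)|\preceq|s_{\mathcal U}(G)|$.

*Proof.* See Appendix A.1.

The idea is to raise $g$ to $s_{\mathcal U}$ one linear function at a time. Replacing $g(x)$ by $\max\{g(x),u^\top x\}$ lifts some points across the level $-t$ and some across the level $t$. We map the first set into the second by rotating in the plane of $u_0$ and $u$. The angle depends only on the radius in that plane, so the map preserves probability. No point moves farther than $2t$, which is the distance the Lipschitz condition permits.

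**Corollary 1.**

(i) Let $K$ be a closed convex cone and $B\supseteq K$ a closed convex set with $0\in\partial B$. For $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite,
$$d_\Sigma(Z,\partial B)\preceq d_\Sigma(Z,\partial K).$$

(ii) Let $(Y_a)_{a\in\mathcal A}$ be a countable, almost surely bounded, centered Gaussian family with unit variances. If $\mathcal B\subseteq\mathcal A$ and $\sup_{a\in\mathcal B}m_a=0$, then
$$\Big|\sup_{a\in\mathcal B}(Y_a+m_a)\Big|\preceq\Big|\sup_{a\in\mathcal A}Y_a\Big|.$$

*Proof.* See Appendix A.2.

Part (i) with $B=K-h$ gives (1) for the maximum. Part (ii) requires nothing of the correlations. It can hold with equality, since $|\max(Y_1,Y_2)|$ has the law of $|Y_1|$ for every correlation [18].

## 4 Uniform validity for the best policy value

Given a possibly random threshold $\kappa_n>0$, let
$$\hat\Pi_n=\Big\{\pi:\bar X_n(\pi)\ge\sup_{\pi'}\bar X_n(\pi')-\kappa_n\Big\},\qquad S_n^\xi=\sup_{w\in\Delta(\hat\Pi_n)}\frac{Z_n^\xi(w)}{\hat\sigma_n(w)}.$$
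Let $\hat t_n$ be the conditional $(1-\alpha)$ quantile of $|S_n^\xi|$, where $0<\alpha<1$.

For a finite class with invertible sample covariance, formula (5) below shows that $|S_n^\xi|$ is the sample Mahalanobis distance from $Z_n^\xi$ to $\{v:\max_{j\in\hat\Pi_n}v_j=0\}$. Thus $\hat t_n^2$ is exactly the critical value of [15].

**Theorem 2 (Uniform validity).** Suppose Assumption A holds and $\sqrt n\kappa_n\to_p\infty$.

(i) For any sequence $\theta_n$,
$$\liminf_{n\to\infty}\mathbb P\{\tau_n\in I_n(\hat t_n)\}\ge1-\alpha.$$
This remains true if the cost in $R_n$ is replaced by $\sum_if(nq_i)$ with $f(1+a)=a^2+o(a^2)$, as in Owen's EL.

(ii) If also $\kappa_n\to_p0$, and $\Pi_n$, $\theta_n$ and the law of $G_n$ do not depend on $n$, then $\mathbb P\{\tau_n\in I_n(\hat t_n)\}\to1-\alpha$.

*Proof.* See Appendix B.2.

Part (i) gives uniform coverage over any model in which Assumption A holds along every sequence. The set $\hat\Pi_n$ need not converge, so gaps comparable to $\kappa_n$ are allowed. Neither part requires an optimal policy to exist.

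For Gaussian scores, the comparison behind Theorem 2 holds exactly, even with an estimated covariance.

**Theorem 3 (Finite samples).** Let the scores be i.i.d. $N(\theta,\Sigma)$ in $\mathbb R^J$, with $\Sigma$ positive definite and $n>J$. For every $t>0$ and every $\theta$,
$$\mathbb P_{\theta,\Sigma}\Big\{L_n(t)\le\max_j\theta_j\le U_n(t)\Big\}\ \ge\ \mathbb P_{0,\Sigma}\{L_n(t)\le0\le U_n(t)\}.$$
The same holds if the suprema in (2) are restricted to single policies.

*Proof.* See Appendix B.3.

The last statement is the Saxena–Tong comparison for studentized intervals, with arbitrary unknown variances and correlations.

## 5 General nonsmooth functionals

We now replace the maximum by a general directional derivative $\psi$, with zero set $C=\{\psi=0\}$.

**Assumption B (Equivariant target).** The map $\psi:\mathbb R^d\to\mathbb R$ is Lipschitz and positively homogeneous. There is a vector $e$ such that $\psi(v+se)=\psi(v)+s$ for all $v$ and all real $s$.

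Order statistics, max–min values and values of matrix games satisfy this with $e=\mathbf 1$. A difference of maxima over two disjoint groups satisfies it with $e$ the indicator of the first group. Write $z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 4 (Convexity dichotomy).** Let Assumption B hold, and let $Z\sim N(0,\Sigma)$.

(i) If $\psi$ is convex or concave, then for every positive definite $\Sigma$, relation (1) holds and $\chi_1^2\preceq d_\Sigma^2(Z,C)$.

(ii) Otherwise, for every $\alpha\in(0,1)$ there are a positive definite $\Sigma$, a point $h\in C$ and a number $t<z$ such that
$$\mathbb P\{d_\Sigma(Z+h,C)\le t\}<1-\alpha<\mathbb P\{d_\Sigma(Z,C)<t\}.\tag{3}$$
Let the scores be i.i.d. $N(\theta,\Sigma)$, and calibrate the EL interval for $\psi(\theta)$ by any bootstrap that is consistent at $\theta=0$. Along $\theta_n=h/\sqrt n$, the limit superior of its coverage is below $1-\alpha$.

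*Proof.* See Appendix A.3.

Part (i) gives a general proof of the observation in [15] that the $\chi^2_1$ cutoff is no larger than the correct one at a tie for the maximum. Part (ii) shows that this property characterizes convex and concave targets. For any other target, some covariance makes the correct cutoff at the kink smaller than the classical one. The bootstrap then uses that smaller cutoff at nearby smooth points.

## 6 Examples and comparison with other calibrations

The scores in this section are i.i.d. Gaussian.

**The plug-in bootstrap.** The symmetric interval based on [11] is $\max_j\bar X_{n,j}\pm\hat q/\sqrt n$, where $\hat q$ is the $(1-\alpha)$ quantile of $|\max_{j\in\hat\Pi_n}Z^\xi_{n,j}|$. Take $\alpha<1/2$, $\Sigma=\operatorname{diag}(1,s^2)$ and $\theta_n=(0,-a/\sqrt n)$. The limiting coverage is
$$\mathbb P\{|\max(Z_1,Z_2-a)|\le q_s\},$$
where $q_s$ is the $(1-\alpha)$ quantile of $|\max(Z_1,Z_2)|$. As $s\to0$, we have $q_s\to\Phi^{-1}(1-\alpha)$. Letting also $a\to\infty$, the coverage tends to $1-2\alpha$. By Theorem 2, the EL interval keeps level $1-\alpha$ on the same sequences.

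**Numerical derivatives.** For general targets, the revised version of [15] estimates $C$ by the zero set of a numerical derivative [13], with step $\varepsilon_n\to0$ and $\sqrt n\varepsilon_n\to\infty$. This estimator is not uniformly valid, even for the maximum of two independent means.

Take $\Sigma=I$ and $\theta_n=(0,-a\varepsilon_n)$. The rescaled gap diverges, so $R_n(\tau_n)\Rightarrow\chi^2_1$. The estimated set converges to $C_a=\{v:\max(v_1,v_2-a)=0\}$. Considering its two faces separately gives
$$\mathbb P\{d_I(Z,C_a)<z\}\ge(1-\alpha)\Phi(a)+\frac\alpha2\{\Phi(a)-\Phi(a-z)\}.$$
The right side exceeds $1-\alpha$ for large $a$, because $\{1-\Phi(a-z)\}/\{1-\Phi(a)\}\to\infty$. The limiting cutoff is therefore below $z^2$, and the interval undercovers. It matters in Theorem 2 that the estimated set is a cone with vertex at the origin.

**The gain of one policy class over another.** Let $\psi(v)=\max_{j\le m}v_j-\max_{m<j\le2m}v_j$ and $\Sigma=I$. Raising the top coordinate of the losing group shows that $d_I(Z,C)\le|\psi(Z)|$. This tends to zero in probability as $m\to\infty$, so the cutoff at the vertex tends to zero. If one policy in each group leads by $a/\sqrt n$, the limit of the statistic approaches $\chi_1^2$ as $a\to\infty$ (Appendix A.3, Step 4). Hence the worst local limiting coverage tends to zero as $m$ grows.

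## 7 Discussion and conclusion

For the best policy value, treating near ties as exact ties is safe for the two-sided EL interval. The reason is specific to self-normalization: EL measures every policy mixture in its own standard deviations, which supplies the unit vectors in Theorem 1. The guarantee concerns the total error. How that error divides between the two endpoints still depends on the unknown gaps.

We have not shown that the interval is shortest. Theorem 4(ii) also produces only some unfavorable covariance. It would be useful to know, for a given nonconvex target such as the median, which covariances satisfy (1).

## Appendix A Proofs

### A.1 Proof of Theorem 1

Fix a rotation-invariant probability measure $\mu$, a unit vector $u_0$, and $t>0$.

**Lemma 1.** For every unit vector $u$ there is a $\mu$-preserving map $T$ with $\|Tx\|=\|x\|$ and $\|Tx-x\|\le2t$, such that
$$u_0^\top x<-t\ \text{ and }\ u^\top x>-t\quad\Longrightarrow\quad u^\top Tx>t.$$

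*Proof.* If $u=\pm u_0$, take the identity. Otherwise use polar coordinates $(r,\omega)$ in the plane spanned by $u_0$ and $u$, chosen so that $-u_0$ has angle $0$ and $u$ has angle $b\in(0,\pi)$. The map $T$ leaves the orthogonal component unchanged and fixes points with $r\le t$. For $r>t$, it adds to $\omega$ the angle
$$\rho=\min\{b,\ \pi-2\gamma\},\qquad\gamma=\arccos(t/r)\in(0,\pi/2).$$
Under $\mu$, the angle $\omega$ is uniform given $r$ and the orthogonal component. Hence $T$ preserves $\mu$. It also preserves norms, and
$$\|Tx-x\|=2r\sin(\rho/2)\le2r\cos\gamma=2t.$$

If $u_0^\top x<-t$, then $r>t$ and we may take $\omega\in(-\gamma,\gamma)$. Thus $b-\omega\in(-\gamma,\pi+\gamma)$. The condition $u^\top x>-t$ reads $\cos(b-\omega)>-\cos\gamma$, which forces $b-\omega<\pi-\gamma$. Therefore
$$b-\omega-\rho=\max\{-\omega,\ b-\omega-\pi+2\gamma\}\in(-\gamma,\gamma),$$
and $u^\top Tx=r\cos(b-\omega-\rho)>t$. ∎

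**Lemma 2.** Let $A^-\subseteq A^+$ be Borel sets and $\mathcal U$ a nonempty set of unit vectors. Suppose that:

- (a) $u_0^\top x<-t$ on $A^-$;
- (b) $x'\in A^+$ whenever $x\in A^-$, $\|x'\|=\|x\|$ and $\|x'-x\|\le2t$;
- (c) $\{s_{\mathcal U}\le t\}\subseteq A^+$ up to a $\mu$-null set.

Then
$$\mu(A^+)-\mu(A^-)\ge\mu\{-t<s_{\mathcal U}\le t\}.\tag{4}$$

*Proof.* For a unit vector $u$, put
$$A_u^-=A^-\cap\{u^\top x\le-t\},\qquad A_u^+=A^+\cap\{u^\top x\le t\}.$$
By (a) and (b), the map of Lemma 1 sends $A^-\setminus A^-_u$ into $A^+\setminus A^+_u$. So $\mu(A^-\setminus A_u^-)\le\mu(A^+\setminus A_u^+)$, that is,
$$\mu(A^+)-\mu(A^-)\ge\mu(A_u^+)-\mu(A_u^-).$$
The new pair satisfies (a). It satisfies (b) because $u^\top x'\le u^\top x+2t$. We may therefore repeat the step along a countable dense subset of $\mathcal U$. Continuity from above gives
$$\mu(A^+)-\mu(A^-)\ge\mu(A^+\cap\{s_{\mathcal U}\le t\})-\mu(A^-\cap\{s_{\mathcal U}\le-t\}),$$
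and (c) yields (4). ∎

To prove the theorem, take $A^-=\{g<-t\}$ and $A^+=\{g\le t\}$. The lower bound on $g$ gives (a), the Lipschitz condition gives (b), and the upper bound gives (c). For $0\le t_0<t$, inequality (4) implies
$$\mu\{|g|\le t\}\ge\mu\{|s_{\mathcal U}|\le t_0\}.$$
Let $t\downarrow t_0$. ∎

### A.2 Proof of Corollary 1

(i) After a linear change of variables, $\Sigma=I$. For a nonempty closed convex $B\ne\mathbb R^d$, the signed distance to $\partial B$, negative inside $B$, is
$$g_B(x)=\sup_{\|u\|=1}\{u^\top x-s_B(u)\}.\tag{5}$$
This formula is classical (see [9, 12] on signed distances). Outside $B$ it follows by projecting $x$ onto $B$. Inside, the ball of radius $r$ about $x$ lies in $B$ exactly when $u^\top x+r\le s_B(u)$ for all unit $u$.

The function $g_B$ is 1-Lipschitz. Since $K\subseteq B$, we have $g_B\le g_K=s_{\mathcal U}$, where $\mathcal U$ consists of the unit vectors in the polar cone of $K$. A unit outer normal $u_0$ to $B$ at $0$ has $s_B(u_0)=0$, so $g_B(x)\ge u_0^\top x$. Theorem 1 applies.

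(ii) If $\mathcal A$ is finite, write $Y_a=u_a^\top G$ with $G$ standard Gaussian and $\|u_a\|=1$. Apply Theorem 1 to $g(x)=\max_{a\in\mathcal B}(u_a^\top x+m_a)$.

In general, take finite sets $\mathcal A_k\uparrow\mathcal A$ that meet $\mathcal B$. Subtract $\max_{\mathcal B\cap\mathcal A_k}m_a$, which tends to zero, from each shift, and apply the finite case. Both sides converge almost surely, and stochastic order passes to the limit. ∎

### A.3 Proof of Theorem 4

Replacing $(\psi,e)$ by $(-\psi,-e)$ preserves Assumption B and $C$. Each line parallel to $e$ meets $C$ exactly once. Hence $C$ is Lebesgue null and equals the boundary of $K=\{\psi\le0\}$.

For (i), assume that $\psi$ is convex, so $K$ is a convex cone. For $h\in C$, the set $B=K-h$ contains $K$ and has $0$ on its boundary. Corollary 1(i) gives (1). Taking $B$ to be a supporting half-space of $K$ at $0$ gives the $\chi^2_1$ bound.

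For (ii), let $\Omega_\pm=\{\pm\psi>0\}$.

**Step 1: a plane with four sign changes.** We find $x,y$ such that $\psi$ has strictly alternating signs along one of the lists
$$(x,\ y,\ -x,\ -y)\qquad\text{or}\qquad(x,\ x+y,\ y,\ -x).$$
If $\Omega_+$ and $\Omega_-$ each contain a pair of opposite points, the first list works. Otherwise we may assume that $\Omega_-$ contains no such pair. As $\psi$ is not convex, there are $x,y$ with
$$\psi(x+y)-\psi(x)-\psi(y)=3c>0.$$
Shift them along $e$ so that $\psi(x)=\psi(y)=-c$. Then $\psi(x+y)=c$. Perturb $x$ slightly so that $-x\notin C$. Then $-x\in\Omega_+$, and the second list works.

Strict alternation is an open condition on $(x,y)$. For each $(a,b)\ne0$, we have $ax+by\notin C$ for almost every $(x,y)$. By Fubini's theorem, we can therefore choose $x,y$ linearly independent, with $C\cap V$ null in the plane $V=\operatorname{span}(x,y)$.

The closures of $\Omega_+\cap V$ and $\Omega_-\cap V$ then cover $V$. By connectedness, each of the four open sectors between cyclically consecutive points of the list contains a ray lying in both closures. Let $D$ be the union of these four rays. None lies on the line $\mathbb Rx$, and each side of that line contains at least one.

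**Step 2: a metric on the plane.** Give $V$ the inner product in which $x/\epsilon$ and $y$ are orthonormal, and let $G_V$ be standard Gaussian for it. If $D$ cuts $V$ into sectors of angles $\beta_1,\dots,\beta_4$, polar integration as in [8] gives
$$\mathbb P\{d(G_V,D)\ge z\}=\sum_{j=1}^4\Lambda(\beta_j),\qquad\Lambda(\beta)=\frac1\pi\int_0^{\beta/2}\exp\Big\{-\frac{z^2}{2\sin^2(\omega\wedge\frac\pi2)}\Big\}\,d\omega.$$
The function $\Lambda$ is continuously differentiable, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda'(\pi)>0$. The same formula applied to a line shows that $2\Lambda(\pi)=\alpha$.

Each ray of $D$ passes through a point $ax\pm y$, whose coordinates are $(\epsilon a,\pm1)$. As $\epsilon\to0$, the two sectors containing $\pm x$ have angles $\pi+O(\epsilon)$. The other two have total angle $s\epsilon+o(\epsilon)$ for some $s>0$. The four angles sum to $2\pi$, so
$$\sum_j\Lambda(\beta_j)=\alpha-s\epsilon\Lambda'(\pi)+o(\epsilon).$$
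Fix $\epsilon$ small enough that $\mathbb P\{d(G_V,D)<z\}>1-\alpha$.

**Step 3: a nonsingular covariance.** Let $G'$ be an independent standard Gaussian on a complement of $V$. Let $\Sigma_\delta$ be the covariance of $Z_\delta=G_V+\delta G'$. Its Mahalanobis norm restricts on $V$ to the norm of Step 2.

Let $v$ be a point of $D$ nearest to $G_V$. Arbitrarily near $v$ there are points $v_\pm\in\Omega_\pm\cap V$. For small $\delta$, the function $\psi$ changes sign on the segment $[v_-,v_+]+\delta G'$, so this segment meets $C$. Hence
$$\limsup_{\delta\to0}d_{\Sigma_\delta}(Z_\delta,C)\le d(G_V,D).$$
By Fatou's lemma, some $\Sigma=\Sigma_\delta$ satisfies $\mathbb P\{d_\Sigma(Z,C)<z\}>1-\alpha$. The same then holds with some $t<z$ in place of $z$. This is the right inequality in (3).

**Step 4: a smooth point.** By Rademacher's theorem and equivariance, $\psi$ is differentiable at some $h_0\in C$. Its gradient $a$ there satisfies $a^\top e=1$. As $\lambda\to\infty$,
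$$\psi(\lambda h_0+v)=\lambda\psi(h_0+v/\lambda)\to a^\top v$$
uniformly for bounded $v$. Limit points of the sets $C-\lambda h_0$ therefore lie in the hyperplane $a^\perp$. So
$$\liminf_{\lambda\to\infty}d_\Sigma(Z+\lambda h_0,C)\ge d_\Sigma(Z,a^\perp)\sim|N(0,1)|.$$
Since $t<z$, Fatou's lemma gives the left inequality in (3) for $h=\lambda h_0$ with $\lambda$ large.

**Step 5: coverage.** At $\theta=0$, bootstrap consistency and (3) put the critical value below $t^2$ with probability tending to one. The geometric reduction of [15, Theorem 1 of the first version] states that, at $\theta=0$, the profile statistic for the value $0$ equals $d^2_{\hat\Sigma_n}(\sqrt n\bar X_n,C)+o_p(1)$, where $\hat\Sigma_n$ is the sample covariance.

Both facts persist under $\theta_n=h/\sqrt n$ by contiguity [14]. There $\psi(\theta_n)=0$ and $\sqrt n\bar X_n\sim Z+h$. The limit superior of the coverage is thus at most $\mathbb P\{d_\Sigma(Z+h,C)\le t\}<1-\alpha$. ∎

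## Appendix B Proofs of policy-specific results

### B.1 Proof of Proposition 1

Write $a_i=nq_i-1$. Let $Q$ be the set of probability vectors with $\sum_ia_i^2\le t^2$, or its subset on which also $\max_i|a_i|\le\eta$. Either set is compact and convex. By Cauchy–Schwarz,
$$\Big|\sum_iq_iX_{ni}(w)-\bar X_n(w)\Big|\le\frac{t\hat\sigma_n(w)}{\sqrt n}\qquad(q\in Q).$$
Both signs are attained in $Q$, at $a_i=\pm t\{X_{ni}(w)-\bar X_n(w)\}/\{\sqrt n\hat\sigma_n(w)\}$.

The continuous map $q\mapsto\sup_w\sum_iq_iX_{ni}(w)$ sends $Q$ onto a compact interval. Its maximum is $U_n(t)$, by exchanging suprema. Its minimum is $L_n(t)$, by the minimax theorem for a bilinear function with one compact convex domain.

Finally, $L_n(t)\le\tau_n$ is equivalent to $S_n\le t$. Since $\hat\sigma_n$ is bounded above and away from zero, $U_n(t)\ge\tau_n$ is equivalent to $S_n\ge-t$. ∎

### B.2 Proof of Theorem 2

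Assumption A gives constants $0<\underline\sigma\le\sigma_n(w)\le\bar\sigma$. It also shows that $\|Z_n\|_\infty$, $\|Z_n^\xi\|_\infty$ and $\hat t_n$ are $O_p(1)$. Proposition 1 thus applies at $t=\hat t_n$ with $\eta=o_p(1)$, and it suffices to study the event $|S_n|\le\hat t_n$.

Put $h_n=\sqrt n(\theta_n-\tau_n)$, so that $\sup_\pi h_n(\pi)=0$. For nonempty $A\subseteq\Pi_n$, define
$$F_{n,A}(x)=\sup_{w\in\Delta(A)}\frac{x(w)+h_n(w)}{\sigma_n(w)},\qquad M_{n,A}(x)=\sup_{w\in\Delta(A)}\frac{x(w)}{\sigma_n(w)}.$$
Both are $1/\underline\sigma$-Lipschitz on $\ell^\infty(\Pi_n)$. We have $M_{n,A}(0)=0$, and $F_{n,A}(0)=0$ whenever $\sup_Ah_n=0$. Rational weights suffice in the suprema, so Corollary 1(ii) is available.

**Step 1: removing the estimated variances.** Multiplying each term of a supremum $F$ by a factor in $[1-\epsilon,1+\epsilon]$, with $\epsilon<1$, changes it by at most $\epsilon|F|$. Hence
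$$S_n=F_{n,\Pi_n}(Z_n)+o_p(1),\qquad S_n^\xi=M_{n,\hat\Pi_n}(Z_n^\xi)+o_p(1).$$

**Step 2: localization.** Choose positive constants $b_n\to\infty$ with $\mathbb P(\sqrt n\kappa_n\ge2b_n)\to1$, and let $A_n=\{\pi:h_n(\pi)\ge-b_n\}$. For $\pi\in A_n$,
$$\sqrt n\{\sup\bar X_n-\bar X_n(\pi)\}\le b_n+2\|Z_n\|_\infty.$$
So $\mathbb P(A_n\subseteq\hat\Pi_n)\to1$.

Fix $m$ and let $\|x\|_\infty\le m$. Consider any $w$ whose ratio in $F_{n,\Pi_n}(x)$ exceeds $F_{n,A_n}(x)$. This ratio lies in $[-m/\underline\sigma,m/\underline\sigma]$. If $w$ puts mass $\lambda$ outside $A_n$, then
$$\lambda b_n\le-h_n(w)\le m(1+\bar\sigma/\underline\sigma).$$
For large $n$ we have $\lambda<1$. Let $w'$ be $w$ conditioned on $A_n$. Then
$$h_n(w')\ge h_n(w),\qquad|x(w')-x(w)|\le2\lambda m,\qquad|\sigma_n(w')-\sigma_n(w)|\le2\lambda\bar\sigma.$$
Passing from $w$ to $w'$ therefore lowers the ratio by at most $O(1/b_n)$, uniformly over such $x$ and $w$. Consequently
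$$S_n=F_{n,A_n}(Z_n)+o_p(1).\tag{6}$$

**Step 3: comparison.** We use [6, Theorem 2.1]. If $M$ is the almost surely finite supremum of a separable centered Gaussian process with unit variances, then
$$\sup_r\mathbb P(|M-r|\le\epsilon)\le4\epsilon(\mathbb EM+1).$$
The distribution function $H_{n,A}$ of $|M_{n,A}(G_n)|$ is therefore $\Gamma$-Lipschitz, with $\Gamma$ independent of $n$ and $A$.

The approximation in Assumption A is uniform over $\mathrm{BL}_1$, so it applies to the data-dependent map $M_{n,\hat\Pi_n}$. Together with Step 1 and the Lipschitz bound, it gives
$$\sup_t\big|\mathbb P_\xi(|S_n^\xi|\le t)-H_{n,\hat\Pi_n}(t)\big|\to_p0.\tag{7}$$
Corollary 1(ii) gives
$$H_{n,A'}\le H_{n,A}\ \text{ for }A\subseteq A',\qquad\mathbb P\{|F_{n,A_n}(G_n)|\le t\}\ge H_{n,A_n}(t).\tag{8}$$
By Step 2, (7) and (8), we have $H_{n,A_n}(\hat t_n)\ge1-\alpha-o_p(1)$.

Fix $\epsilon\in(0,1-\alpha)$ and choose $t_n$ with $H_{n,A_n}(t_n)=1-\alpha-\epsilon$. Then $\mathbb P(\hat t_n>t_n)\to1$. Using (6), Assumption A and (8),
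$$\begin{aligned}\mathbb P(|S_n|\le\hat t_n-\epsilon)&\ge\mathbb P\{|F_{n,A_n}(G_n)|\le t_n-2\epsilon\}-o(1)\\&\ge H_{n,A_n}(t_n-2\epsilon)-o(1)\\&\ge1-\alpha-(1+2\Gamma)\epsilon-o(1).\end{aligned}$$
Letting $\epsilon\to0$ proves (i) for the quadratic cost.

On the event $|S_n|\le\hat t_n-\epsilon$, Proposition 1 supplies weights attaining $\tau_n$ with quadratic cost at most $(\hat t_n-\epsilon)^2$ and $\max_i|nq_i-1|=o_p(1)$. Their $f$-cost is at most $\{1+o_p(1)\}(\hat t_n-\epsilon)^2$. This is below $\hat t_n^2$ outside an event of vanishing probability, which proves (i) for general $f$.

**Step 4: exactness.** In the setting of (ii), drop $n$ from the fixed objects. Put $\Pi(\delta)=\{\pi:\theta(\pi)\ge\tau-\delta\}$. As $\delta\downarrow0$, the variables $M_{\Pi(\delta)}(G)$ decrease to a finite limit $M_*$. The distribution function $H_*$ of $|M_*|$ is $\Gamma$-Lipschitz, and $H_{\Pi(\delta)}\to H_*$ uniformly.

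Here $A_n=\Pi(b_n/\sqrt n)$ and $b_n/\sqrt n\to0$. For $0<\delta\le b_n/\sqrt n$,
$$M_{\Pi(\delta)}(G)-\sqrt n\,\delta/\underline\sigma\le F_{n,A_n}(G)\le M_{A_n}(G).$$
Letting $\delta\to0$ and then $n\to\infty$ shows that $F_{n,A_n}(G)\to M_*$. By (6), $|S_n|\Rightarrow|M_*|$.

For each fixed $\delta$, we have $A_n\subseteq\hat\Pi_n\subseteq\Pi(\delta)$ with probability tending to one. By (7) and (8), the bootstrap distribution function converges uniformly to $H_*$ in probability. Thus $H_*(\hat t_n)\to_p1-\alpha$, while $H_*(|S_n|)$ is asymptotically uniform on $[0,1]$. This proves (ii). ∎

### B.3 Proof of Theorem 3

Let $\mathcal W$ be the simplex or its set of vertices. Write the data matrix as $\mathbf 1\theta^\top+E$. The endpoints depend on $E$ only through $E^\top E$ and $E^\top\mathbf 1/\sqrt n$. The law of $E$ is invariant under orthogonal left multiplication. We may therefore replace $\mathbf 1/\sqrt n$ by an independent uniform point $x$ on the unit sphere of $\mathbb R^n$, and condition on $E$, which has full column rank almost surely.

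With $\tau=\max_j\theta_j$, define
$$u_w=\frac{Ew}{\|Ew\|},\qquad\omega_w(x)=\arcsin(u_w^\top x),\qquad\delta=\arctan\frac t{\sqrt n},\qquad a_w=\frac{\sqrt n\{\tau-\theta(w)\}\cos\delta}{\|Ew\|}\ge0.$$
In this representation, $\sqrt n\{\bar X_n(w)-\theta(w)\}=\|Ew\|\sin\omega_w$ and $\sqrt n\,\hat\sigma_n(w)=\|Ew\|\cos\omega_w$. Hence
$$\sqrt n\{\bar X_n(w)-\tau\}\pm t\hat\sigma_n(w)=\frac{\|Ew\|}{\cos\delta}\{\sin(\omega_w\pm\delta)-a_w\}.$$
As $\mathcal W$ is compact, the coverage event is $A^+\setminus A^-$, where
$$A^+=\{x:\sin(\omega_w-\delta)\le a_w\ \ \forall w\in\mathcal W\},\qquad A^-=\{x:\sin(\omega_w+\delta)<a_w\ \ \forall w\in\mathcal W\}$$
are subsets of the sphere. We verify the conditions of Lemma 2, with $\sin\delta$ in place of $t$ and $\mathcal U=\{u_w:w\in\mathcal W\}$.

(a) An optimal vertex $w_0$ has $a_{w_0}=0$. On $A^-$ this forces $\omega_{w_0}<-\delta$, that is, $u_{w_0}^\top x<-\sin\delta$.

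(b) Let $x\in A^-$, and let $x'$ be a unit vector with $\|x'-x\|\le2\sin\delta$. The angle between them is at most $2\delta$. Fix $w$, and write $\omega=\omega_w(x)$ and $\omega'=\omega_w(x')$. The spherical triangle inequality gives $\omega'\le\omega+2\delta$. If $\omega'\le\delta$, then $\sin(\omega'-\delta)\le0\le a_w$. Otherwise, since $\omega+\omega'\le\pi$,
$$0<\omega'-\delta\le\omega+\delta\le\pi-(\omega'-\delta).$$
So $\sin(\omega'-\delta)\le\sin(\omega+\delta)<a_w$. Thus $x'\in A^+$.

(c) If $s_{\mathcal U}(x)\le\sin\delta$, then $\omega_w\le\delta$ for all $w$, so $x\in A^+$.

By Lemma 2, the conditional coverage is at least $\mathbb P\{-\sin\delta<s_{\mathcal U}(x)\le\sin\delta\}$. The intervals are closed and nested, with endpoints continuous in $t$, so coverage is right-continuous in $t$. Applying the bound at $t'>t$ and letting $t'\downarrow t$ gives the lower bound $\mathbb P\{|s_{\mathcal U}(x)|\le\sin\delta\}$. This is the conditional coverage when every $a_w$ vanishes, which is the case $\theta=0$. Integrating over $E$ completes the proof. ∎
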